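# A Sharp Threshold for Asymptotic Network Independence under Private Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n\ge2$ agents on a connected network minimize a strongly convex average of smooth costs over the intersection of their private convex sets. Each agent draws one stochastic gradient per round and accesses its set through projections. We determine when the network can match centralized stochastic gradient descent, in the worst case over problems of arbitrary dimension. Let $\omega$ be the concave modulus in the error bound of the intersection. On every network, the minimax mean-square error is asymptotic to the centralized one if and only if $\omega(r)=o(r^{2/3})$.

For the usual Hölder error bound with exponent $s\in(2/3,1]$, and with the other problem constants fixed, the optimal transient time on every network of diameter $D$ is
$$\Theta\big(n^{\frac{2-s}{3s-2}}D^{\frac{2s}{3s-2}}\big).$$
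If the error bound holds in mean-square form, a single-loop gossip method attains this order with the inverse spectral gap $1/(1-\lambda_2)$ in place of $D^2$. This is optimal on rings, square grids, hypercubes and expanders. For $s=1$ it equals $n/(1-\lambda_2)$, the transient time that Huang and Pu proved for their method EDAS without constraints.

## 1. Introduction

We study a network of $n$ agents solving
$$\min_{x\in X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad X:=\bigcap_{i=1}^nX_i\subseteq\mathbb R^p. \tag{1.1}$$
The cost $f_i$ and the set $X_i$ belong to agent $i$. The agent can project onto $X_i$ and can sample gradients as follows.

**Assumption 1.1.** The samples $\xi_{i,k}$ are independent across agents and rounds. For every $x$, the vector $g_i(x,\xi_{i,k})$ has mean $\nabla f_i(x)$ and variance at most $\sigma_i^2$, where $\frac1n\sum_i\sigma_i^2\le\sigma^2$.

If $f$ is smooth and $\mu$-strongly convex, one machine holding all samples and sets reaches mean-square error $(1+o(1))\sigma^2/(\mu^2nk)$ after $k$ rounds of projected stochastic gradient descent (SGD). A distributed method that reaches this rate is *asymptotically network independent*. The number of rounds it needs to do so is its *transient time*.

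Huang and Pu [1] proved that exact diffusion with diminishing stepsizes (EDAS) has transient time $O(n/(1-\lambda_2))$ on unconstrained problems. They proposed to look for lower bounds that cover a general class of methods. For unconstrained problems, their bound has since been improved by other methods [3, 4]. However, EDAS descends from NIDS [5], which was designed to allow private nonsmooth terms such as constraints. We answer the lower bound question for the constrained problem (1.1). Here even the existence of a transient time depends on how the sets meet.

### 1.1. Related Work

Table 1 lists transient times for strongly convex problems. Accelerated unconstrained rates appear in [6]. For nonconvex problems with a nonsmooth term *shared* by all agents, transient times are given in [7]. Olshevsky [8] showed that a particular subgradient method loses network independence for a particular stepsize. Our impossibility result applies to every algorithm in the oracle model of Section 1.3.

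| Constraints | Method | Transient time |
|---|---|---|
| none | distributed SGD [2] | $O(n/\gamma^2)$ |
| none | EDAS [1] | $O(n/\gamma)$ |
| none | momentum tracking [4] | $O(\sqrt{n/\gamma})$ |
| none | multi-round exact diffusion [3] | $\tilde O(1/\sqrt\gamma)$ |
| private, $s=1$, mean-square form | Algorithm 2 | $O(n/\gamma)$ |
| private, $\frac23<s\le1$, max form | best possible | $\Theta(n^{\frac{2-s}{3s-2}}D^{\frac{2s}{3s-2}})$ |
| private, $s<\frac23$ | best possible | $\infty$ |

*Table 1. Here $\gamma=1-\lambda_2$, and $s$ is the exponent of the error bound. The last three rows are proved in this paper.*

Distributed methods with private sets go back to [9], and almost sure convergence under noise was established in [10]. We know of no earlier transient time for (1.1). For Lipschitz nonsmooth costs, communication complexity is studied in [11, 12, 13], and our network term for $s=1$ has the form familiar from that theory. Centralized penalty methods under Hölder error bounds are analyzed in [14].

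We use several existing ideas:

- Algorithm 1 uses the growing dual stepsize of accelerated primal-dual methods [15, 16], and delayed averaging over a tree [17].
- Algorithm 2 combines an increasing consensus penalty and extrapolation [18, 19] with gradient momentum, whose effect on transient times was shown in [4].
- The lower bound starts from the alternating chain of [12, 13] and the random rotations of [20, 21].

### 1.2. Main Contribution

First, we identify the cost of decentralization (Theorem 4.1). Let $G$ bound the gradients at the solution, and let $\rho(t)$ be the positive root of
$$\mu\rho^2=G\,\omega(\rho/t). \tag{1.2}$$
On any fixed network, the minimax error over all dimensions is
$$\frac{\sigma^2}{\mu^2nk}+\Theta\big(\rho(k)^2\big)+O(k^{-2}).$$
The first term has constant exactly one. The second is negligible precisely when $\omega(r)=o(r^{2/3})$. The upper bound is attained by a projected form of EDAS with relayed gradients, which does not need to know $\omega$.

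Second, we find the optimal transient time under Hölder error bounds, up to factors that depend only on the problem constants (Theorem 4.3). For the max form of the error bound, the answer holds on every network. For the mean-square form, we give a method that uses one sample, one projection and one transmitted vector per round, and is optimal on the standard topologies.

Two steps carry the proofs. In the lower bound, a hidden monotonicity constraint makes the hard problem satisfy a prescribed error bound without revealing its solution. In the single-loop upper bound, the average noise and the disagreement noise enter the Lyapunov function with opposite signs. This preserves the factor $1/n$ although the agents project onto different sets.

### 1.3. Notation

Bold letters stack the agents' vectors as rows. We use $\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$ and its norm, and write $\|\mathbf a\|_W^2=\langle\mathbf a,W\mathbf a\rangle$. The average row of $\mathbf a$ is $\bar a$, and $\check{\mathbf a}=\mathbf a-\mathbf 1\bar a^\top$. Thus $\|\mathbf a\|^2=\|\bar a\|^2+\|\check{\mathbf a}\|^2$.

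The rows of $\nabla F(\mathbf x)$ are $\nabla f_i(x_i)$. We write $\Pi$ for the projection onto $\mathbf X=X_1\times\dots\times X_n$. The solution of (1.1) is $x^*$, and $\mathbf x^*=\mathbf 1x^{*\top}$, $\mathbf e_k=\mathbf x_k-\mathbf x^*$. The constants $\mu\le L$, $\sigma$, $G$ and $R$ are positive, and $\kappa=L/\mu$.

**Assumption 1.2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex. The sets $X_i$ are closed and convex, and $X\neq\emptyset$. Moreover, $\|x^*\|\le R$ and $\|\nabla F(\mathbf x^*)\|\le G$.

As in [1], the individual costs need not be convex.

**Assumption 1.3.** The graph is undirected and connected, with $n\ge2$ nodes and diameter $D$. The mixing matrix $W$ is symmetric, stochastic, positive semidefinite and supported on the graph, with $\gamma:=1-\lambda_2(W)>0$.

Put $A=I-W$. Let $\ell\ge1$ be the largest distance between two node sets that each contain at least $n/4$ nodes.

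**Error bounds.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge20r$. The factor 20 is a normalization needed for the lower bound. Define
$$r(x)=\Big(\frac1n\sum_i\operatorname{dist}^2(x,X_i)\Big)^{1/2},\qquad r_\infty(x)=\max_i\operatorname{dist}(x,X_i).$$
We consider two classes of problems, of any finite dimension, that satisfy Assumptions 1.1 and 1.2:

- $\mathcal P(\omega)$, the *mean-square form*: $\operatorname{dist}(x,X)\le\omega(r(x))$ for all $x$.
- $\mathcal P_\infty(\omega)$, the *max form*: $\operatorname{dist}(x,X)\le\omega(r_\infty(x))$ for all $x$.

Since $r\le r_\infty\le\sqrt n\,r$,
$$\mathcal P(\omega)\subseteq\mathcal P_\infty(\omega)\subseteq\mathcal P(\omega(\sqrt n\,\cdot)). \tag{1.3}$$

The *Hölder modulus* with exponent $s\in(0,1]$ is $\omega(r)=M(r^s+r)$, where $M\ge20$; see [22] for Hölder regularity of intersections. Polyhedra have $s=1$, and two touching balls have $s=1/2$. The planar sets $\{b\ge|a|^{1/s}\}$ and $\{b\le0\}$ have exponent $s$.

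**Algorithms.** In each round, the agents first send arbitrary messages to their neighbors. Each agent then draws one stochastic gradient, makes at most $Q$ adaptive projection queries to its own set, and outputs an estimate. The number $Q$ is arbitrary but independent of the problem and its dimension. An algorithm may be randomized and may know the graph and all constants. We denote by $\mathcal E_k$ the expected squared distance from the round-$k$ outputs to $x^*$, averaged over the agents.

Section 2 presents the algorithms. Section 3 proves the upper and lower bounds, and Section 4 derives the main results.

## 2. Algorithms

The first method is the primal-dual form of EDAS with three changes: a projection, a rescaled dual variable and an averaged gradient.

> **Algorithm 1 (projected EDAS with relayed gradients).** Set $\mathbf x_0=\mathbf v_0=\mathbf 0$, $m=8\kappa D^2$, $\alpha_k=\frac1{\mu(k+m+1)}$ and $j(k)=\max\{k+1-4D,0\}$. For $k\ge0$:
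> $$\bar g_k=\frac1n\sum_ig_i(\bar x_{j(k)},\xi_{i,k}),\qquad d_{i,k}=\bar g_k+\mu(x_{i,k}-\bar x_{j(k)}),$$
> $$\mathbf x_{k+1}=\Pi\big[W(\mathbf x_k-\alpha_k\mathbf d_k)-\alpha_k\mathbf v_k\big],\qquad \mathbf v_{k+1}=\mathbf v_k+\alpha_k^{-1}A\mathbf x_{k+1}.$$

The averages are pipelined up and down a breadth-first spanning tree, which takes $2D$ rounds. Sample $k$ is drawn in round $k+1$, and $\mathbf x_{k+1}$ is computed and output in round $k+1+2D$. Hence $\bar x_j$ is known to everyone in round $j+4D$, in time for its use. The only other communication is the product $W\mathbf x_k$.

The second method needs no tree and no exact averages.

> **Algorithm 2 (single-loop method).** Set $\mathbf x_0=\mathbf y_0=\mathbf 0$, $\theta=2560\kappa^2$, $m=2\theta/\sqrt\gamma$ and $q_k=\frac\theta{k+m}$. Let $\mathbf g_k$ have rows $g_i(x_{i,k},\xi_{i,k})$, and put $\mathbf d_0=\mathbf g_0$. For $k\ge1$ let
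> $$\mathbf d_k=(1-q_k)\mathbf d_{k-1}+q_k\mathbf g_k,\qquad \mathbf y_k=\mathbf x_k+\frac{q_k(1-q_k)(1-q_{k-1})}{q_{k-1}}(\mathbf x_k-\mathbf x_{k-1}).$$
> For $k\ge0$, compute and output in round $k+1$
> $$\mathbf x_{k+1}=\Pi\Big[W\mathbf y_k-\frac{q_k^2}{128\kappa L}\,\mathbf d_k\Big].$$

### 2.1. Optimality Condition

Problem (1.1) need not have Lagrange multipliers. The following inequalities replace them.

**Lemma 2.1.** Under Assumption 1.2, every $x$ satisfies
$$\langle\nabla f(x^*),x-x^*\rangle\ge-G\operatorname{dist}(x,X).$$
For a problem in $\mathcal P(\omega)$ and $\mathbf x\in\mathbf X$,
$$\langle\nabla f(x^*),\bar x-x^*\rangle\ge-G\omega(\|\check{\mathbf x}\|),\qquad \langle\nabla F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\ge-2G\omega(\|\check{\mathbf x}\|).$$

*Proof.* The function $\langle\nabla f(x^*),\cdot-x^*\rangle$ is $G$-Lipschitz and nonnegative on $X$, which gives the first claim. Since $x_i\in X_i$, we have $r(\bar x)\le\|\check{\mathbf x}\|$, which gives the second. The last two inner products differ by at most $G\|\check{\mathbf x}\|\le G\omega(\|\check{\mathbf x}\|)$. ∎

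### 2.2. Preliminary Analysis

**Lemma 2.2.** For each $t>0$, equation (1.2) has a unique positive root $\rho(t)$. It has these properties.

1. $\rho(t)$ is nonincreasing and tends to $0$, while $t\rho(t)$ is nondecreasing. In particular, $\rho(t/c)\le c\rho(t)$ for $c\ge1$.
2. $(G/\mu)\omega(v)-t^2v^2\le\rho(t)^2$ for all $v\ge0$.
3. $t\rho(t)^2\to0$ as $t\to\infty$ if and only if $\omega(r)=o(r^{2/3})$ as $r\downarrow0$.
4. For a Hölder modulus, $\rho(t)^2=\Theta(t^{-2s/(2-s)})$ on $t\ge1$.

*Proof.* Put $v_t=\rho/t$. Then (1.2) reads $\omega(v_t)/v_t^2=\mu t^2/G$. By concavity, $\omega(v)/v$ is nonincreasing. So $v_t$ is unique, and it decreases continuously to $0$. We have
$$\rho^2=\frac G\mu\,\omega(v_t),\qquad t\rho=\frac G\mu\,\frac{\omega(v_t)}{v_t},\qquad t\rho^2=\Big(\frac G\mu\,\frac{\omega(v_t)}{v_t^{2/3}}\Big)^{3/2}.$$
These identities give parts 1 and 3. The expression in part 2 is nonpositive for $v\ge v_t$, and at most $\rho^2$ for $v\le v_t$. In part 4, $\omega(v_t)=\Theta(v_t^s)$, so $v_t^{2-s}=\Theta(t^{-2})$. ∎

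## 3. Analysis

### 3.1. Convergence of Algorithm 1

**Proposition 3.1.** On $\mathcal P(\omega)$, Algorithm 1 satisfies, in every round $k\ge4D$,
$$\mathcal E_k\le\frac{\sigma^2}{\mu^2nk}+16\rho(k\sqrt\gamma)^2+\frac{64\kappa^2D^4R^2}{k^2}.$$

*Proof.* Dividing the costs by $\mu$, we may assume $\mu=1$. Define
$$\mathbf E_k=(k+m)\mathbf e_k,\qquad \mathbf S_k=\sum_{l=1}^k\mathbf E_l,$$
$$\phi_j=\nabla f(\bar x_j)-\nabla f(x^*)-\bar e_j,\qquad \zeta_k=\bar g_k-\nabla f(\bar x_{j(k)}).$$
Then $\mathbf v_k=A\mathbf S_k$. The iterate $\mathbf x_k$ depends only on samples of index less than $k$. Given these samples, $\zeta_k$ has mean zero and variance at most $\sigma^2/n$.

**Step 1: an energy inequality.** Test the variational inequality of the projection at $\mathbf x^*$, and multiply it by $(k+m+1)^2$. This gives
$$\langle W(\mathbf E_{k+1}-\mathbf E_k)+A\mathbf S_{k+1},\mathbf E_{k+1}\rangle+\langle\nabla f(x^*)+\phi_{j(k)}+\zeta_k,\bar E_{k+1}\rangle\le0.$$
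Twice the first term equals
$$\|\mathbf E_{k+1}\|_W^2-\|\mathbf E_k\|_W^2+\|\mathbf E_{k+1}-\mathbf E_k\|_W^2+\|\mathbf S_{k+1}\|_A^2-\|\mathbf S_k\|_A^2+\|\mathbf E_{k+1}\|_A^2.$$
Sum over $k<K$, and use $W+A=I$ and $\|\mathbf a\|_W\ge\|\bar a\|$:
$$\begin{aligned}&\|\mathbf E_K\|^2+\|\mathbf S_K\|_A^2+2\langle\nabla f(x^*),\bar S_K\rangle\\&\quad+\sum_{k<K}\Big(\|\bar E_{k+1}-\bar E_k\|^2+2\langle\zeta_k+\phi_{j(k)},\bar E_{k+1}\rangle\Big)\le m^2R^2.\end{aligned} \tag{3.1}$$

**Step 2: noise and delay.** Put $\eta_k=\bar E_{k+1}-\bar E_k+\zeta_k$. Since $\mathbb E\langle\zeta_k,\bar E_k\rangle=0$,
$$\mathbb E\big[\|\bar E_{k+1}-\bar E_k\|^2+2\langle\zeta_k,\bar E_{k+1}\rangle\big]\ge\mathbb E\|\eta_k\|^2-\sigma^2/n.$$
The function $f-\frac12\|\cdot\|^2$ is convex and $\kappa$-smooth, so $\langle\phi_j,\bar E_j\rangle\ge(m/\kappa)\|\phi_j\|^2$. Also $\mathbb E\langle\phi_j,\zeta_l\rangle=0$ for $l\ge j$. For $j=j(k)$, the window $j\le l\le k$ has at most $4D$ terms. Therefore
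$$\begin{aligned}2\mathbb E\langle\phi_j,\bar E_{k+1}\rangle&=2\mathbb E\langle\phi_j,\bar E_j\rangle+2\sum_{l=j}^k\mathbb E\langle\phi_j,\eta_l\rangle\\&\ge\Big(\frac{2m}\kappa-16D^2\Big)\mathbb E\|\phi_j\|^2-\frac1{4D}\sum_{l=j}^k\mathbb E\|\eta_l\|^2.\end{aligned}$$
The first coefficient is zero, and each $l$ lies in at most $4D$ windows. So the sum in (3.1) has expectation at least $-K\sigma^2/n$.

**Step 3: the constraints.** Let $w=\sum_{l=1}^K(l+m)$. By convexity, $\mathbf S_K=w(\hat{\mathbf x}-\mathbf x^*)$ for some $\hat{\mathbf x}\in\mathbf X$. Let $v$ be the norm of the disagreement part of $\hat{\mathbf x}$. Lemmas 2.1 and 2.2 give
$$-\|\mathbf S_K\|_A^2-2\langle\nabla f(x^*),\bar S_K\rangle\le2w\Big(G\omega(v)-\frac{\gamma w}2v^2\Big)\le2w\,\rho\big(\sqrt{\gamma w/2}\big)^2.$$
The output of round $k\ge4D$ is $\mathbf x_K$ with $K=k-2D$. Then $K+m\ge k$ and $k^2/4\le w\le(K+m)^2$. Take expectations in (3.1), divide by $(K+m)^2$, and apply Lemma 2.2(1). ∎

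### 3.2. Convergence of Algorithm 2

In this subsection, $C$ denotes absolute constants. We divide the costs by $128\kappa L$, which leaves the iterates, $\rho$ and $\sigma/\mu$ unchanged. After this scaling,
$$\mu=128L^2,\qquad \mu\le L\le1/128,\qquad \theta=20/\mu.$$
Define
$$\tau_k=\frac\gamma{q_k^2},\qquad \Delta_k=6400\,\rho\big((k+m)\sqrt\gamma\big)^2,\qquad \mathbf b_k=\mathbf d_k-\nabla F(\mathbf x^*),$$
$$P_k(\mathbf x)=\langle\nabla F(\mathbf x^*),\mathbf x-\mathbf x^*\rangle+\frac{\|\mathbf x\|_A^2}{2q_k^2}.$$
Note that $q_k\le1/2$, that $\tau_k\ge4$ is increasing, and that $P_k(\mathbf x^*)=0$.

**Lemma 3.2.** On $\mathcal P(\omega)$, every $\mathbf z\in\mathbf X$ satisfies
$$P_k(\mathbf x_{k+1})+\langle\mathbf b_k,\mathbf x_{k+1}-\mathbf z\rangle+\frac{\|\mathbf x_{k+1}-\mathbf z\|^2-\|\mathbf y_k-\mathbf z\|^2}{2q_k^2}\le P_k(\mathbf z), \tag{3.2}$$
$$P_k\big((1-q_k)\mathbf z+q_k\mathbf x^*\big)\le(1-q_k)P_{k-1}(\mathbf z)\qquad(k\ge1), \tag{3.3}$$
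$$P_k(\mathbf z)+\Delta_k\ge\tfrac14\tau_k\|\check{\mathbf z}\|^2. \tag{3.4}$$

*Proof.* Let $\tilde P$ be the linearization of $P_k$ at $\mathbf y_k$. Then
$$\tilde P\le P_k\le\tilde P+\frac{\|\cdot-\mathbf y_k\|^2}{2q_k^2}. \tag{3.5}$$
The point $\mathbf x_{k+1}$ minimizes the right side of (3.5) plus $\langle\mathbf b_k,\cdot\rangle$ over $\mathbf X$. That function is $q_k^{-2}$-strongly convex, so (3.2) follows.

Inequality (3.3) follows from $(q_k/q_{k-1})^2=(1-q_k/\theta)^2\ge1-q_k$.

For (3.4), let $v=\|\check{\mathbf z}\|$. Lemma 2.1 gives $P_k(\mathbf z)\ge\tau_kv^2/2-2G\omega(v)$. By Lemma 2.2,
$$2G\omega(v)-\frac{\tau_kv^2}4\le2\mu\,\rho\Big(\sqrt{\frac{\tau_k}{8\mu}}\Big)^2\le16\mu^2\theta^2\rho\big((k+m)\sqrt\gamma\big)^2=\Delta_k.\qquad∎$$

From here on, $W$ and the sets enter only through Lemma 3.2. For $k\ge1$, put
$$\mathbf u_k=\frac{\mathbf x_k-\mathbf x_{k-1}}{q_{k-1}},\qquad \mathbf p_k=(1-q_{k-1})\mathbf u_k,\qquad \mathbf w_k=\mathbf e_k+\mathbf p_k,$$
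and define the scalars
$$U_k=\mathbb EP_{k-1}(\mathbf x_k)+\Delta_{k-1},\qquad B_k=\mathbb E\|\bar b_{k-1}\|^2+\tau_{k-1}^{-1}\mathbb E\|\check{\mathbf b}_{k-1}\|^2,$$
$$\bar c_k=\mathbb E\langle\bar b_{k-1},\bar e_k\rangle,\qquad \check c_k=\mathbb E\langle\check{\mathbf b}_{k-1},\check{\mathbf e}_k\rangle,\qquad J_k=\tfrac12\mathbb E\|\mathbf w_k\|^2-\bar c_k.$$
The Lyapunov function is
$$H_k=U_k+\check c_k+\tfrac12\mathbb E\|\mathbf e_k\|^2+(1-q_{k-1})J_k+30B_k.$$

**Lemma 3.3.** For $k\ge1$, we have $H_k\ge\frac14\mathbb E\|\mathbf e_k\|^2$ and
$$H_{k+1}\le\Big(1-\frac4{k+m}\Big)H_k+q_k\Delta_k+32q_k^2\sigma^2\Big(\frac1n+\frac1{\tau_k}\Big).$$

*Proof.* Write $q=q_k$, $U=U_k$, $B=B_k$, and
$$E=\mathbb E\|\bar e_k\|^2,\qquad S=\mathbb E\|\mathbf p_k\|^2,\qquad V=\mathbb E\|\mathbf u_{k+1}\|^2,\qquad \tilde\sigma^2=\sigma^2\Big(\frac1n+\frac1{\tau_k}\Big).$$

**Step 1: the size of $H_k$.** By (3.4), $\mathbb E\|\check{\mathbf e}_k\|^2\le4U/\tau_{k-1}\le U$. Hence
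$$|\check c_k|\le2\sqrt{UB}\le U/8+8B,\qquad |\bar c_k|\le E/4+B.$$
This gives the lower bound on $H_k$. Since $\frac12\mathbb E\|\mathbf w_k\|^2\le E+U+S$, it also gives
$$\max\{H_k,J_k\}\le\Sigma:=2E+3U+S+39B. \tag{3.6}$$

**Step 2: one iteration.** Apply (3.2) with $\mathbf z=\mathbf x_k-q\mathbf e_k\in\mathbf X$. By (3.3) and $\Delta_k\le\Delta_{k-1}$,
$$\mathbb E[P_k(\mathbf x_{k+1})-P_k(\mathbf z)]\ge U_{k+1}-(1-q)U-q\Delta_k.$$

For the quadratic term, note that
$$\mathbf x_{k+1}-\mathbf z=q\mathbf w_{k+1},\qquad \mathbf y_k-\mathbf z=q\big[(1-q)\mathbf w_k+q\mathbf e_k\big],\qquad \mathbf e_{k+1}=(1-q)\mathbf e_k+q\mathbf w_{k+1}.$$
Expanding the squared norms of the two convex combinations, we obtain
$$\begin{aligned}\frac{\|\mathbf x_{k+1}-\mathbf z\|^2-\|\mathbf y_k-\mathbf z\|^2}{q^2}={}&(1-q)\big(\|\mathbf w_{k+1}\|^2-\|\mathbf w_k\|^2\big)+\|\mathbf e_{k+1}\|^2-\|\mathbf e_k\|^2\\&+q(1-q)\big(\|\mathbf u_{k+1}\|^2+\|\mathbf p_k\|^2\big).\end{aligned}$$

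For the inner product, let $\mathbf h=\nabla F(\mathbf x_k)-\nabla F(\mathbf x^*)$ and
$$Z=\mathbb E\langle\bar h,\bar e_k\rangle,\qquad \check Z=\mathbb E\langle\check{\mathbf h},\check{\mathbf e}_k\rangle,\qquad Y=\mathbb E\langle\bar b_k,\bar u_{k+1}\rangle.$$
The conditional mean of $\mathbf b_k$ is $(1-q)\mathbf b_{k-1}+q\mathbf h$. Thus
$$\mathbb E\langle\check{\mathbf b}_k,\check{\mathbf e}_k\rangle=(1-q)\check c_k+q\check Z,\qquad \mathbb E\langle\bar b_k,\bar e_k\rangle=(1-q)\bar c_k+qZ=\bar c_{k+1}-qY.$$
Since $\mathbf x_{k+1}-\mathbf z=\mathbf e_{k+1}-(1-q)\mathbf e_k$, these identities give
$$\begin{aligned}\mathbb E\langle\mathbf b_k,\mathbf x_{k+1}-\mathbf z\rangle={}&\check c_{k+1}-(1-q)^2\check c_k-q(1-q)\check Z\\&-(1-q)(\bar c_{k+1}-\bar c_k)+qZ+q(2-q)Y.\end{aligned}$$

Substituting the three parts into (3.2) yields
$$\begin{aligned}H_{k+1}-H_k\le{}&q\Big[\Delta_k-U+2|\check c_k|+|\check Z|-Z+2|Y|-\frac{V+S}4\Big]\\&+(q_{k-1}-q)J_k+30(B_{k+1}-B).\end{aligned} \tag{3.7}$$

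**Step 3: absorbing the errors.** Assumption 1.2 gives $Z\ge\mu E-L\sqrt{EU}$ and $|\check Z|\le L\sqrt{EU}+LU$. Therefore
$$|\check Z|-Z\le-\tfrac34\mu E+\big(\tfrac1{32}+\tfrac1{128}\big)U.$$
Next, $2|Y|\le V/4+4B_{k+1}$. Assumption 1.1 and convexity of the squared norm give
$$B_{k+1}\le(1-q)B+qL^2(E+U)+q^2\tilde\sigma^2.$$
Since $32L^2=\mu/4$, it follows that
$$4qB_{k+1}+30(B_{k+1}-B)\le-26qB+\tfrac14q\mu(E+U)+32q^2\tilde\sigma^2.$$
Finally, $0\le q_{k-1}-q=qq_{k-1}/\theta\le q/(2\theta)$. So (3.7) implies
$$H_{k+1}-H_k\le-q\Big(\frac\mu2E+\frac U2+\frac S4+10B\Big)+\frac q{2\theta}\Sigma+q\Delta_k+32q^2\tilde\sigma^2.$$
The bracket is at least $\mu\Sigma/4=5\Sigma/\theta$. Now use $H_k\le\Sigma$ and $q/\theta=1/(k+m)$. ∎

**Proposition 3.4.** On $\mathcal P(\omega)$, Algorithm 2 satisfies, for all $k\ge1$,
$$\mathcal E_k\le C\Big[\frac{\sigma^2}{\mu^2nk}+\kappa^2\rho(k\sqrt\gamma)^2+\frac{\kappa^4\sigma^2}{\mu^2\gamma k^3}+\frac{\kappa^8(R^2+\sigma^2/\mu^2)}{\gamma^3k^4}\Big]. \tag{3.8}$$

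*Proof.* We have $B_1\le\mathbb E\|\mathbf b_0\|^2\le R^2+\sigma^2$ and $q_0^2=\gamma/4$. Inequality (3.2) with $k=0$ and $\mathbf z=\mathbf x^*$ gives
$$U_1+\mathbb E\|\mathbf e_1\|^2/\gamma\le\Delta_0+3R^2/\gamma+\sigma^2.$$
Also $\|\mathbf p_1\|^2\le8(\|\mathbf e_1\|^2+R^2)/\gamma$. By (3.6), $H_1\le C(\Delta_0+R^2/\gamma+\sigma^2)$.

Write $t_k=k+m$. Then $t_{k+1}^4(1-4/t_k)\le t_k^4$, and $t_k^2\Delta_k$ is nondecreasing by Lemma 2.2. Multiply the recursion of Lemma 3.3 by $t_{k+1}^4$ and sum:
$$H_k\le C\Big[\theta\Delta_k+\frac{\theta^2\sigma^2}{nt_k}+\frac{\theta^4\sigma^2}{\gamma t_k^3}+\frac{m^4}{t_k^4}\Big(\frac{R^2}\gamma+\sigma^2\Big)\Big].$$
It remains to substitute $\theta\sigma=20\sigma/\mu$, $\theta=2560\kappa^2$ and $m=2\theta/\sqrt\gamma$. ∎

The same analysis covers the max form if we use Nesterov's step for a maximum of smooth functions [23, §2.3]. This variant collects all projections at one agent, so its messages are long.

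**Proposition 3.5.** On $\mathcal P_\infty(\omega)$, there is an algorithm that satisfies (3.8) for $k\ge8D$, with $\gamma$ replaced by $D^{-2}$.

*Proof.* One agent, the root, runs the recursions of Algorithm 2 for the single cost $f$, with $n=\gamma=1$. Only the update of $x$ changes. In the scaled units, put
$$P_j(x)=\langle\nabla f(x^*),x-x^*\rangle+\frac{r_\infty(x)^2}{2q_j^2}.$$
Each function $\frac12\operatorname{dist}^2(\cdot,X_i)$ is convex and 1-smooth. Its linearization $l_i$ at $y_j$ is determined by one projection. The root takes
$$x_{j+1}=\arg\min_x\Big\{q_j^2\langle d_j,x\rangle+\max_il_i(x)+\tfrac12\|x-y_j\|^2\Big\}.$$

We verify Lemma 3.2 with $\mathbf X=\mathbb R^p$. Replacing $r_\infty^2/2$ by $\max_il_i$ in $P_j$ gives a convex function satisfying (3.5), so (3.2) holds. Inequality (3.3) holds because $r_\infty$ is convex and vanishes at $x^*$. There is no disagreement part, so (3.4) reads $P_j+\Delta_j\ge0$. This follows as before with $v=r_\infty(z)$. Hence the proof of Proposition 3.4 applies.

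One iteration takes $3D$ rounds: $D$ to broadcast $(x_j,y_j)$, $D$ to sample and project, and $D$ to collect the results. The averaged gradient has variance at most $\sigma^2/(nD)$. Each agent outputs the last iterate it has received, whose index is at least $k/(6D)$ when $k\ge8D$. Substitute this index and this variance into (3.8) with $n=\gamma=1$. ∎

### 3.3. A Hard Problem

Fix an algorithm and a round $k$. For $\mathcal P(\omega)$, let $S_1,S_2$ be node sets of size at least $n/4$ at distance $\ell'=\ell$. For $\mathcal P_\infty(\omega)$, let them be single nodes at distance $\ell'=D$. Assume
$$k\ge\ell',\qquad \rho(k/\ell')\le\min\{R,G/\mu\}. \tag{3.9}$$
Set
$$d=2\Big\lceil\frac k{\ell'}\Big\rceil,\quad \delta=\frac{\rho(16d)}4,\quad h=\frac\delta{\sqrt d},\quad \epsilon=\frac h{8d},\quad v_0=\frac\delta{4d},\quad \nu=\frac{2h}{\omega(v_0)}.$$
By (1.2), $G\omega(v_0)=16\mu\delta^2$. Since $\omega(v_0)\ge20v_0$, we also have $\nu\le\sqrt d$.

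The variable is $x=(z,a,b,y)\in\mathbb R^{p'}\times\mathbb R^3$. Let $O\in\mathbb R^{p'\times d}$ have orthonormal columns $o_t$. Write $u_t=\langle o_t,z\rangle$ and $u_0=h$, and define
$$\psi_t=(u_{t-1}-u_t-2\epsilon)_+\quad(1\le t\le d),\qquad \Psi_1=\sum_{t\text{ odd}}\psi_t,\qquad \Psi_2=\sum_{t\text{ even}}\psi_t.$$
Consider the closed convex sets
$$\begin{aligned}X^{(0)}&=\{x:\ \|z\|\le\delta,\ \ a\ge0,\ \ -\epsilon\le u_t\le u_{t-1}+2\epsilon\ \text{ for }1\le t\le d\},\\X^{(1)}&=\{x\in X^{(0)}:\ \Psi_1\le\nu a+\sqrt d\,b\},\\X^{(2)}&=\{x\in X^{(0)}:\ \Psi_2\le\nu a-\sqrt d\,b\}.\end{aligned}$$
Agents in $S_j$ hold $X^{(j)}$, and all other agents hold $X^{(0)}$. For a parameter $|y^\circ|\le R/2$, every agent has the cost
$$f_i(x)=\frac\mu2\big(\|z\|^2+a^2+b^2+(y-y^\circ)^2\big)+\frac G2a.$$
The gradient noise is $\mathcal N(0,\sigma^2)$ in the coordinate $y$ and zero elsewhere.

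The set $X^{(0)}$ forces the sequence $(u_t)$ to be almost decreasing. This bounds $\Psi_1+\Psi_2$, and so it limits how far $a$ must move to restore feasibility.

**Lemma 3.6.** This problem belongs to the class under consideration. Its solution has $z^*=Ou^*$, where $u^*$ does not depend on $(O,y^\circ)$ and $u_t^*\ge h/2$ for all $t$.

*Proof.* **Step 1: the error bound.** On $X^{(0)}$ we have $\psi_t\le u_{t-1}-u_t+2\epsilon$. Summing over $t$ gives
$$\Psi_1+\Psi_2\le h+(2d+1)\epsilon\le2h. \tag{3.10}$$
Fix any $x$. Let $r$ denote $r(x)$ or $r_\infty(x)$, according to the class. The projections $x^1,x^2$ of $x$ onto $X^{(1)},X^{(2)}$ are within $2r$ of $x$. The function $\Psi_2+\sqrt d\,b-\nu a$ is $2\sqrt d$-Lipschitz and is nonpositive at $x^2$. So at $x^1=(z,a,b,y)$,
$$\Psi_2+\sqrt d\,b-\nu a\le8\sqrt d\,r,\qquad \Psi_1+\Psi_2-2\nu a\le8\sqrt d\,r.$$
Replace $a$ and $b$ by
$$a'=\max\Big\{a,\frac{\Psi_1+\Psi_2}{2\nu}\Big\},\qquad b'=\min\Big\{b,\frac{\nu a'-\Psi_2}{\sqrt d}\Big\}.$$
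The new point lies in $X^{(1)}\cap X^{(2)}=X$, and $b-b'\le8r$. By (3.10), $a\ge0$ and concavity of $\omega$,
$$a'-a\le\frac{\min\{4\sqrt d\,r,\ h\}}\nu=\frac{\omega(v_0)}2\min\Big\{\frac r{v_0},1\Big\}\le\frac{\omega(r)}2.$$
Hence $\operatorname{dist}(x,X)\le10r+\omega(r)/2\le\omega(r)$.

**Step 2: the solution.** The point $(h\sum_to_t,0,0,y^\circ)$ is feasible and has cost $\mu\delta^2/2$. Thus $y^*=y^\circ$, $\|(z^*,a^*,b^*)\|\le\delta$ and $a^*\le\mu\delta^2/G$. By (3.9), $\|x^*\|\le R$ and $\|\nabla f_i(x^*)\|\le G/2+\mu\delta\le G$.

At the solution,
$$\Psi_1+\Psi_2\le2\nu a^*\le\frac{4h\mu\delta^2}{G\omega(v_0)}=\frac h4.$$
So $u_t^*\ge h-h/4-2d\epsilon=h/2$. Removing a component of $z$ orthogonal to the range of $O$ preserves feasibility and lowers the cost. The remaining problem in $(u,a,b)$ does not involve $O$ or $y^\circ$. ∎

**Lemma 3.7.** Let $O$ be uniformly random and independent of all other randomness. If $p'$ is large enough, the round-$k$ output of each agent $i$ satisfies
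$$\mathbb P\big(\|z_{i,k}-z^*\|^2\ge\delta^2/8\big)\ge1/4.$$

*Proof.* **Step 1: release times.** Let $\pi_i$ be the minimum of $\ell'$ and the graph distance from $i$ to $S_1$. For $t\ge1$, set
$$T_i(t)=1+(t-1)\ell'+\begin{cases}\pi_i,&t\text{ odd},\\ \ell'-\pi_i,&t\text{ even}.\end{cases}$$
This is nondecreasing in $t$. Let $N(i,l)$ be the number of $t$ with $T_i(t)\le l$. Directly from the definition:

- $N(j,l-1)\le N(i,l)$ if $j=i$ or $j$ is a neighbor of $i$;
- $N(i,k)\le d/2$;
- for $l\ge1$, $N(i,l)$ is odd on $S_1$ and even on $S_2$.

**Step 2: a truncated run.** Let $X_{i,l}\supseteq X_i$ be obtained by deleting all chain constraints and all terms $\psi_t$ of index $t>N(i,l)$. Suppose that $x\in X_{i,l}$ has $|u_t|\le\epsilon$ for all $t>N(i,l)$. Then the deleted constraints hold. By the parity property, each term $\psi_t$ deleted from agent $i$'s set has $t-1>N(i,l)$, so it vanishes. Hence $x\in X_i$.

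Run the algorithm with agent $i$'s round-$l$ queries answered by projection onto $X_{i,l}$. By induction, everything that agent $i$ holds in round $l$ depends on $O$ only through its first $N(i,l)$ columns. Given those columns, each later column is uniform on the unit sphere of their orthogonal complement. Every answer has $\|z\|\le\delta$. So, for $t>N(i,l)$,
$$\mathbb P(|u_t|>\epsilon)\le\frac{\delta^2}{\epsilon^2(p'-d)}.$$
There are at most $nkQd$ such events. For large $p'$, none occurs with probability at least $3/4$. In that case every answer lies in $X_i$, and is therefore the true projection. The truncated run and the true run then coincide.

**Step 3: the error.** In the truncated run, $z_{i,k}$ is unchanged if the last $d/2$ columns of $O$ change sign. This change preserves the law of $O$. It moves $z^*$ by twice a vector of squared norm
$$\sum_{t>d/2}(u_t^*)^2\ge\delta^2/8.$$
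So the truncated run has squared error at least $\delta^2/8$ with probability at least $1/2$. Intersect this event with the one from Step 2. ∎

**Proposition 3.8.** Under (3.9), every algorithm has a problem in the class on which
$$\mathcal E_k\ge\Big(\frac{\mu^2nk}{\sigma^2}+\frac{40}{R^2}\Big)^{-1}+2^{-21}\rho(k/\ell')^2.$$

*Proof.* Take $O$ as in Lemma 3.7. Independently, give $y^\circ$ the density $\frac2R\cos^2(\pi y/R)$ on $[-R/2,R/2]$. Its Fisher information is $4\pi^2/R^2$.

The outputs depend on $y^\circ$ only through $nk$ independent $\mathcal N(y^\circ,\sigma^2/\mu^2)$ observations. The van Trees inequality [24] states that the Bayes mean-square error is at least the inverse of the sum of the data and prior Fisher informations. This gives the first term, from the coordinate $y$.

By Lemma 3.7, the coordinates $z$ contribute at least $\delta^2/32=2^{-9}\rho(16d)^2$. Since $16d\le64k/\ell'$, this is at least $2^{-21}\rho(k/\ell')^2$. Some fixed pair $(O,y^\circ)$ has error at least the average. ∎

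## 4. Main Results

Let $\mathcal E_k^*$ be the infimum over algorithms of the supremum of $\mathcal E_k$ over the problem class. Recall that each class contains problems of every dimension.

**Theorem 4.1.** Fix a network satisfying Assumption 1.3 and a modulus $\omega$. For $\mathcal P(\omega)$, as $k\to\infty$,
$$2^{-21}\rho(k/\ell)^2-O(k^{-2})\ \le\ \mathcal E_k^*-\frac{\sigma^2}{\mu^2nk}\ \le\ 16\rho(k\sqrt\gamma)^2+O(k^{-2}).$$
The $O$ terms depend on the network and the problem constants. For both $\mathcal P(\omega)$ and $\mathcal P_\infty(\omega)$,
$$\lim_{k\to\infty}nk\,\mathcal E_k^*=\frac{\sigma^2}{\mu^2}\quad\Longleftrightarrow\quad\omega(r)=o(r^{2/3})\ \text{ as }r\downarrow0.$$

*Proof.* Condition (3.9) holds for large $k$, so the bounds follow from Propositions 3.1 and 3.8. Parts 1 and 3 of Lemma 2.2 give the equivalence for $\mathcal P(\omega)$. The inclusions (1.3) transfer it to $\mathcal P_\infty(\omega)$. ∎

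For example, for the exponent $s=1/2$ of two touching balls, the minimax error is of order $k^{-2/3}$ on every network. The centralized error is still of order $1/k$.

The hard problem above depends on $k$. In infinite dimension, one fixed problem suffices.

**Corollary 4.2.** Let $\omega$ be a Hölder modulus with $s<2/3$. For every network and every algorithm acting on the Hilbert space $\ell_2$, there is a problem satisfying the conditions of $\mathcal P(\omega)$ on which $\limsup_kk\,\mathcal E_k=\infty$.

*Proof.* For each $j\ge1$, build the problem of Section 3.3 with $y^\circ=0$, constants $2^{-j}G$ and $2^{-j}R$, and modulus $20r+2^{-j}r^s$. Since $s<2/3$, we can choose increasing rounds $k_j$ such that (3.9) holds and $k_j\delta_j^2\ge j$.

Take the orthogonal sum of these problems, with independent rotations and exact gradients. Projections and the solution decompose by blocks, and Assumption 1.2 holds. Minkowski's inequality gives
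$$\operatorname{dist}(x,X)\le20r(x)+r(x)^s\le\omega(r(x)).$$

Let $p_j$ be the probability, given all rotations, that agent 1 has squared error at least $\delta_j^2/8$ in round $k_j$. Lemma 3.7 applies to block $j$, with the other rotations treated as independent randomness. Hence $\mathbb Ep_j\ge1/4$. By the reverse Fatou lemma, some choice of rotations has $\limsup_jp_j\ge1/4$. For this choice, $k_j\mathcal E_{k_j}\ge jp_j/(8n)$ is unbounded. ∎

### 4.1. Transient Time

As in [1], the transient time allows a constant factor $\Lambda$. For a given algorithm and class, define
$$K_T=\inf\Big\{K\ge1:\ \mathcal E_k\le\Lambda\frac{\sigma^2}{\mu^2nk}\ \text{ for all }k\ge K\text{ and all problems in the class}\Big\}.$$
For $s>2/3$, put
$$T_s(\chi)=n^{\frac{2-s}{3s-2}}\,\chi^{\frac s{3s-2}}.$$

**Theorem 4.3.** Let $\omega$ be a Hölder modulus with exponent $s$, and let $\Lambda$ exceed a suitable absolute constant. The following hold on every network satisfying Assumption 1.3. The implied constants depend only on $\mu,L,\sigma,G,R,M,s$ and $\Lambda$.

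1. If $s>2/3$, the optimal transient time on $\mathcal P_\infty(\omega)$ is $\Theta(T_s(D^2))$.
2. If $s>2/3$, Algorithm 2 has $K_T=O(T_s(1/\gamma))$ on $\mathcal P(\omega)$, and every algorithm has $K_T=\Omega(T_s(\ell^2))$ there.
3. If $s=2/3$ and $n$ is large enough, or if $s<2/3$, every algorithm has $K_T=\infty$ on both classes.

*Proof.* Let $s>2/3$. For $\chi\ge1$ and $k\ge\sqrt\chi$, Lemma 2.2(4) gives
$$\rho(k/\sqrt\chi)^2=\Theta\bigg(\frac1{nk}\Big(\frac{T_s(\chi)}k\Big)^{\frac{3s-2}{2-s}}\bigg). \tag{4.1}$$
Moreover, $T_s(\chi)\ge n\chi$.

For the upper bounds, take $\chi=1/\gamma$ in Proposition 3.4 and $\chi=D^2$ in Proposition 3.5. If $k$ exceeds a large multiple of $T_s(\chi)$, each of the last three terms in (3.8) is at most the first.

For the lower bounds, take $k=\lfloor cT_s(\ell'^2)\rfloor$ with a small constant $c>0$. Then $k/\ell'\ge cn-1$, so (3.9) holds for large $n$. By Proposition 3.8 and (4.1), some problem has $\mathcal E_k>\Lambda\sigma^2/(\mu^2nk)$. Hence $K_T>k$. For bounded $n$, the claim follows from $K_T\ge1$.

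For part 3, Proposition 3.8 gives worst-case error $\Omega(k^{-2s/(2-s)})$ for large $k$, with a constant independent of the network. In the stated cases, this exceeds $\Lambda\sigma^2/(\mu^2nk)$. ∎

**Corollary 4.4.** In the setting of Theorem 4.3, let $s>2/3$. Consider rings, square grids or hypercubes with lazy Metropolis weights, or any family with $\gamma$ bounded away from zero. On these networks, Algorithm 2 has the optimal order of transient time on $\mathcal P(\omega)$. For $s=1$, this order is
$$\Theta\Big(\frac n{1-\lambda_2}\Big).$$

*Proof.* For these four families, $1/\gamma$ has order $n^2$, $n$, $\log n$ and $1$, respectively. In each case $\ell^2=\Omega(1/\gamma)$. For the first three, use opposite arcs, opposite strips, and the bottom and top quartiles of Hamming weight. For the last, use $\ell\ge1$. Now apply Theorem 4.3(2). ∎

## 5. Conclusions

With private constraints accessed through projections, a dimension-free guarantee of the centralized asymptotic error is possible exactly when the modulus of the intersection is $o(r^{2/3})$. For Hölder exponents above $2/3$, we found the optimal transient time on every network under the max form of the error bound. Under the mean-square form, a single-loop method is optimal on the standard topologies. For linearly regular sets on rings and grids, no algorithm in our model improves on the order $n/(1-\lambda_2)$.

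The lower bounds use constraints and high dimension. They do not apply to unconstrained problems or to a fixed finite dimension. We have not optimized the numerical constants or the dependence of the transient time on $\kappa$.

## References

[1] K. Huang and S. Pu, Improving the transient times for distributed stochastic gradient methods, arXiv:2105.04851, 2021.

[2] S. Pu, A. Olshevsky and I. Ch. Paschalidis, A sharp estimate on the transient time of distributed stochastic gradient descent, *IEEE Trans. Automat. Control*, 2022.

[3] K. Yuan, S. A. Alghunaim and X. Huang, Removing data heterogeneity influence enhances network topology dependence of decentralized SGD, arXiv:2105.08023.

[4] K. Huang, S. Pu and A. Nedić, An accelerated distributed stochastic gradient method with momentum, arXiv:2402.09714.

[5] Z. Li, W. Shi and M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, *IEEE Trans. Signal Process.*, 2019.

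[6] M. Sun and K. Yuan, Accelerated decentralized stochastic gradient descent for strongly convex optimization, arXiv:2606.07496.

[7] K. Huang, S. Pu and A. Nedić, Distributed normal map-based stochastic proximal gradient methods over networks, arXiv:2412.13054.

[8] A. Olshevsky, Asymptotic network independence and step-size for a distributed subgradient method, arXiv:2003.06739.

[9] A. Nedić, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, *IEEE Trans. Automat. Control*, 2010.

[10] K. Srivastava and A. Nedić, Distributed asynchronous constrained stochastic optimization, *IEEE J. Sel. Topics Signal Process.*, 2011.

[11] G. Lan, S. Lee and Y. Zhou, Communication-efficient algorithms for decentralized and stochastic optimization, *Math. Program.*, 2020.

[12] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, *NeurIPS*, 2015.

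[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, *NeurIPS*, 2018.

[14] P. Chen, X. Shi, R. Jiang and J. Wang, Penalty-based methods for simple bilevel optimization under Hölderian error bounds, *NeurIPS*, 2024.

[15] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, 2011.

[16] Y. Xu, Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming, *SIAM J. Optim.*, 2017.

[17] A. Agarwal and J. C. Duchi, Distributed delayed stochastic optimization, *NeurIPS*, 2011.

[18] D. Jakovetić, J. Xavier and J. M. F. Moura, Fast distributed gradient methods, *IEEE Trans. Automat. Control*, 2014.

[19] H. Li, C. Fang, W. Yin and Z. Lin, Decentralized accelerated gradient methods with increasing penalty parameters, *IEEE Trans. Signal Process.*, 2020.

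[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS*, 2016.

[21] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, *NeurIPS*, 2018.

[22] J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.*, 2017.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[24] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, 1995.
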